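\documentclass[journal]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathbf e}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\mmac}{m_{\mathrm{MAC}}}
\newcommand{\mdet}{m_{\mathrm{det}}}

\begin{document}
\title{Fourier Measurements Attain the Multiple-Access Bound for Every Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, with the leading constant, how many noisy samples are needed to locate the $k$ nonzero coefficients of a discrete Fourier transform of length $n$. The result covers the whole sublinear regime at bounded signal-to-noise ratio and dynamic range. For recovery of almost all of the support, Fourier samples attain the compound multiple-access bound, which no matrix of the same power can beat. For prime-power lengths this holds for every support and every choice of phases, with all but a vanishing fraction of the samples drawn independently and uniformly. For random supports it holds at every length with uniform samples alone. We also find the sharp threshold of these schemes for exact recovery. The main tool is a central limit theorem for the Fourier transform of a spread random set, which we apply to the posterior distribution.
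\end{abstract}

\section{Introduction}
In many sensing systems one can only sample a signal, and it is the spectrum that is sparse. We study the model
\begin{equation}
y_l=f_x(t_l)+z_l,\qquad f_x(t)=\sum_{\xi\in\Z_n}x_\xi u_\xi(t),
\end{equation}
for $1\le l\le m$. Here $u_\xi(t)=\ee(\xi t/n)$, $\ee(\theta)=e^{2\pi\ii\theta}$, and the $z_l$ are independent $\mathcal{CN}(0,1)$. The times $t_l\in\Z_n$ are chosen in advance and may repeat. Thus $y=\mathbf Ax+z$, where $\mathbf A$ consists of rows of the Fourier matrix. The support $S$ of $x\in\mathbb C^n$ has size $k$.

We work in the \emph{sublinear} regime, where $k\to\infty$ and $L=\log(n/k)\to\infty$ at arbitrary rates. Fix $\kappa\ge2$ and gains
\[
1/(\kappa\sqrt k)\le\alpha_1\le\dots\le\alpha_k\le\kappa/\sqrt k .
\]
Let $\X$ be the set of vectors with exactly $k$ nonzero entries, the $j$th smallest of which has modulus in $[\alpha_j,\kappa/\sqrt k]$. A \emph{random placement} puts fixed values of moduli $\alpha_1,\dots,\alpha_k$ at distinct, uniformly random frequencies. We use the criteria of \cite{AT,TBH}:
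\begin{itemize}
\item \textbf{Error metric 1}: $S$ is found exactly.
\item \textbf{Error metrics 2 and 3}: the decoder outputs $k$ indices that miss a vanishing fraction of $S$, or of the energy of $x$. On $\X$ the two are equivalent.
\end{itemize}
With $P_j=\alpha_1^2+\dots+\alpha_j^2$, define
\begin{align*}
\Delta(m)&=\max_{0\le j\le k}\{jL-m\log(1+P_j)\},\\
\mmac&=\max_{1\le j\le k}\frac{jL}{\log(1+P_j)},\\
\mdet&=\max_{1\le j\le k}\frac{(\sqrt{\log n}+\sqrt{\log j})^2}{\alpha_j^2},
\end{align*}
and $m^*=\max(\mmac,\mdet)$. We have $\mmac=\Theta(kL)$ and $m^*=\Theta(k\log n)$. The number $\mmac$ is the block length at which $k$ users with gains $\alpha_j$, each sending $L$ nats, enter the capacity region of the Gaussian multiple-access channel (MAC). The quantity $\Delta(m)$ is their largest excess over a constraint of that region.

Tune, Bhaskaran and Hanly \cite{TBH} derived converses for support recovery from a compound MAC. They noted that the method extends to Fourier matrices if one can compute what this channel carries when its codewords are Fourier columns, and they left that computation open. The obstacle is dependence. A Fourier row contains only $\log n$ nats of randomness, and $f_x(t)$ can be far from Gaussian when $S$ has additive structure.

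In Section~\ref{sec:ach} we show that the dependence costs nothing to first order, even for the worst support. Recovery in metrics 2 and 3 is governed by the condition $\Delta(m)=o(kL)$, and exact recovery by $m^*$. Section~\ref{sec:conv} gives the matching converses.

Logarithms are natural, and implied constants may depend on $\kappa$. We write $\E_t$ for the average over $\Z_n$ and $\|\cdot\|_p$ for the associated norms, so that $\|f_x\|_2=\|x\|$. The abbreviation w.h.p.\ means with probability tending to one.

\section{Achievability}\label{sec:ach}
Let $\tilde x$ be $x$ with real and imaginary parts rounded toward zero to multiples of $1/(L\sqrt k)$. For large $n$ it has support $S$. Each entry takes $O(L^2)$ values, and $\|x-\tilde x\|=O(1/L)$. Write $D_l=(t_i,y_i)_{i\le l}$. The central result makes no assumption on how the support is generated.

\begin{thm}[Equivocation]\label{thm:ent}
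Let the $t_l$ be independent and uniform, and let $m=O(kL)$. Uniformly over all distributions of $x$ on $\X$,
\[
H(\tilde x\mid D_m)\le\Delta(m)+o(kL).
\]
\end{thm}
By Lemma~\ref{lem:conv}, a random placement attains equality. This evaluates the Fourier compound MAC of \cite{TBH}, and shows that a uniform support is the least favorable prior.

To pass from entropy to recovery, we must deal with signals whose energy lies in rare spikes.
\begin{defn}
A sequence of classes $\X'\subset\X$ is \emph{non-impulsive} if
\[
\lim_{b\to\infty}\limsup_{n}\sup_{x\in\X'}\E_t\,(|f_x(t)|^2-b)_+=0 .
\]
\end{defn}
We treat two settings. Below, $\varphi$ is Euler's function.
\begin{itemize}
\item \textbf{Setting A}: $\varphi(n)\ge n/\kappa$, as holds for all prime powers, and $x$ is \emph{any} vector in $\X$. All but $o(m)$ of the times are independent and uniform. The rest lie on the arithmetic progressions of Lemma~\ref{lem:ap}.
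\item \textbf{Setting B}: $n$ is arbitrary and all times are independent and uniform. The vector $x$ is a random placement, or any member of a given non-impulsive class.
\end{itemize}
For fixed $x$, probabilities refer to the times and the noise, and convergence is uniform over the class. The decoder knows only the class.

\begin{thm}[Error metrics 2 and 3]\label{thm:approx}
Fix $\epsilon>0$. Suppose that $\Delta(m_0)=o(kL)$ and $m\ge(1+\epsilon)m_0$. In either setting there is a decoder whose output $\hat x\in\X$ satisfies $\|\hat x-x\|=o(1)$ w.h.p. In particular, it finds all but $o(k)$ elements of $S$.
\end{thm}

\begin{thm}[Error metric 1]\label{thm:exact}
Fix $\epsilon>0$ and let $m\ge(1+\epsilon)m^*$. In either setting there is a decoder that outputs $S$ w.h.p.
\end{thm}

\subsection{Proof of the Equivocation Bound}
We first group frequencies that are tied together by a common shift or reflection. We then reveal the groups that the data nearly determine. The remaining groups look Gaussian at a fresh time, so almost every sample must have conveyed the full Gaussian amount of information about them. They hold only $L$ nats each, and comparing these two quantities gives the theorem.

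Fix an integer $q\ge2$ and $\delta\in(0,1)$. Constants in this subsection may depend on both. Put $r=\lfloor\log\min(k,L)\rfloor$, which tends to infinity.

A \emph{link} is a map $\xi\mapsto\pm\xi+d$ of $\Z_n$. Given a list of at most $2qr$ links, join two elements of $S$ if a listed link maps one to the other. The connected components are \emph{clusters}. A cluster is \emph{small} if it has at most $q$ elements and \emph{large} otherwise.

Let $\Pi$ be the set of compositions of at most $q$ listed links and their inverses, so $|\Pi|\le(4qr+1)^q$. In each small cluster, use a fixed rule to choose a root $\xi$ and to write each member as $\pi(\xi)$ with $\pi\in\Pi$. The \emph{shape} of the cluster is the resulting set of pairs $(\pi,\tilde x_{\pi(\xi)})$. There are $N=L^{O(1)}$ possible shapes. An \emph{atom} is a pair (root, shape). For $j\le k$, the number of sets of at most $j$ atoms is at most
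\begin{equation}\label{eq:count}
(enN/j)^j=\exp(jL+o(kL)).
\end{equation}
Let $X$ be the set of atoms of $\tilde x$. Let $W$ consist of the list of links, the restriction of $\tilde x$ to the large clusters, and the number of atoms of each shape. Then $(W,X)$ determines $\tilde x$.

\begin{lem}\label{lem:reg}
The list can be chosen, as a function of $S$, so that for every function $s$ on $\Z_n$ and each choice of signs,
\begin{equation}\label{eq:reg}
\sum_{(\xi,\zeta)}\bigl|\E_t[s\,u_{\pm\xi\pm\zeta}]\bigr|^2\le\frac kr\,\|s\|_2^2 .
\end{equation}
The sum is over ordered pairs from different small clusters. Moreover, $H(W)\le kL/q+o(kL)$.
\end{lem}
\begin{IEEEproof}
Start with the empty list. If some link maps more than $k/r$ points of small clusters into other small clusters, add it. More than $k/(qr)$ clusters then take part in a merger, so the number of clusters falls by more than $k/(2qr)$. The process therefore stops within $2qr$ steps. At that point each value of $\pm\xi\pm\zeta$ occurs for at most $k/r$ pairs, and Parseval's identity gives \eqref{eq:reg}.

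Describing the list costs $O(r\log n)=o(kL)$ nats, and the shape counts cost at most $k\log(N+1)$. There are at most $k/q$ large clusters, so one root for each costs $kL/q+O(k)$. A breadth-first search from these roots makes at most $4qrk$ queries, at most $k$ of which find a new element. Recording those queries and the values of $\tilde x$ costs $O(k\log L)$.
\end{IEEEproof}

A random set $U$ is \emph{$K$-spread} if $\Pr(Y\subset U)\le K^{-|Y|}$ for every set $Y$. The next lemma is the density-restoring partition of \cite{GPW}, stated for sets.

\begin{lem}\label{lem:spread}
Let $X$ be a random subset of a finite set with $|X|\le k$, and let $K>1$. There is a function $V=V(X)\subset X$ with $H(V)\le k\log K+1$ such that $X\setminus V$ is $K$-spread given any value of $V$.
\end{lem}
\begin{IEEEproof}
Let $\mathcal R$ be the family of outcomes of positive probability on which $V$ is not yet defined. Choose a maximal set $v$ with $\Pr(v\subset X\mid\mathcal R)\ge K^{-|v|}$, which is possible because the empty set qualifies. Put $V=v$ on the members of $\mathcal R$ that contain $v$, and repeat. Different steps give different $v$, and maximality gives the spread property.

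If step $i$ removes mass $p_i$ from a remaining mass $R_i$, then $p_i\ge K^{-k}R_i$. The entropy bound follows from $\sum_ip_i\log(1/R_i)\le\int_0^1\log(1/u)\,du=1$.
\end{IEEEproof}

An atom $a$ with root $\xi$ contributes
\[
f_a(t)=A_a(t)u_\xi(t)+B_a(t)u_{-\xi}(t)
\]
to $f_{\tilde x}$, where $A_a$ and $B_a$ depend only on its shape. For $\lambda\in\mathbb C$ put $c_a(t,\lambda)=\bar\lambda A_a(t)+\lambda\overline{B_a(t)}$, so that $\re(\bar\lambda f_a)=\re(c_au_\xi)$. For $U\subset X$ let $F_U=\sum_{a\in U}f_a$. Identifying $\mathbb C$ with $\mathbb R^2$, define a symmetric matrix $\mathbf C_U(t)$ by
\[
\lambda^{\mathrm T}\mathbf C_U(t)\lambda=\tfrac12\sum_{a\in U}|c_a(t,\lambda)|^2 .
\]
This matrix is bounded and depends only on the shape counts of $U$. The following central limit theorem is proved in Appendix~\ref{app:clt}. It requires no independence between atoms.

\begin{lem}\label{lem:clt}
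Fix a list of links. Let $U$ be an $e^{\delta L}$-spread random set of atoms with deterministic shape counts. Suppose that its clusters are always disjoint, have at most $k$ elements in total, and satisfy \eqref{eq:reg}. Then for each fixed $\lambda$, uniformly over such $U$,
\[
\E_t\Bigl|\E_U\,e^{\ii\re(\bar\lambda F_U(t))}-e^{-\lambda^{\mathrm T}\mathbf C_U(t)\lambda/2}\Bigr|\to0 .
\]
\end{lem}

The noise has covariance $\mathbf I/2$, so a Gaussian input of covariance $\mathbf C_U(t)$ conveys on average
\[
\Psi(U)=\E_t\,\tfrac12\log\det(\mathbf I+2\mathbf C_U(t))
\]
nats. Clustering can lower this rate, but it also lowers the number of atoms.

\begin{lem}\label{lem:rate}
For every $U\subset X$,
\[
m\Psi(U)\ge|U|L-\Delta(m)-O(m/L).
\]
\end{lem}
\begin{IEEEproof}
Any $j$ nonzero entries of $\tilde x$ have energy $p\ge P_j-O(1/L)$. Hence $m\log(1+p)\ge jL-\Delta'$, where $\Delta'=\Delta(m)+O(m/L)$.

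Let atom $a$ have $k_a$ entries and energy $p_a$. Fix $t$ and a unit $\lambda$. By Cauchy--Schwarz, $|c_a|^2\le k_ap_a$. Select each entry of each $a\in U$ with probability $|c_a|^2/(k_ap_a)$. The selection has expected size $\sum_a|c_a|^2/p_a$ and expected energy at most $\sum_a|c_a|^2$. Jensen's inequality gives
\[
m\log\Bigl(1+\sum_a|c_a|^2\Bigr)\ge L\sum_a\frac{|c_a|^2}{p_a}-\Delta' .
\]
Average this over orthonormal eigenvectors $\lambda,\ii\lambda$ of $\mathbf C_U(t)$, and then over $t$. The left side becomes $m\Psi(U)$. The first average turns $|c_a|^2$ into $|A_a|^2+|B_a|^2$, whose mean over $t$ is $p_a$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ent}]
Condition throughout on a value of $W$, which only changes the prior. Apply Lemma~\ref{lem:spread} with $K=e^{\delta L}$ to the law of $X$ given $D_m$, and put $U=X\setminus V$. Since $V$ is a function of $(X,D_m)$, \eqref{eq:count} gives
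\begin{align}
H(X|D_m)&=H(V|D_m)+H(X|V)-I(X;D_m|V)\nonumber\\
&\le\delta kL+L\,\E|U|+o(kL)-\sum_{l=1}^mI_l,\label{eq:chain}
\end{align}
where $I_l=I(X;t_l,y_l\mid G_l)$ and $G_l=(D_{l-1},V)$.

The set $V$ depends on all the data, but only weakly on most individual samples. Indeed, $V$ is determined by $X$ and a mask $\mu\in\{0,1\}^k$. The pairs $\omega_l=(t_l,z_l)$ are independent of each other and of $x$, so
\[
\sum_lI(\omega_l;x,\omega_{<l},\mu)=\sum_lI(\omega_l;\mu\mid x,\omega_{<l})\le k .
\]
Call $l$ \emph{good} if its term is at most $L^{-1/2}$. At most $k\sqrt L$ indices are not good. For good $l$, Pinsker's inequality shows that $\omega_l$ is independent of $(x,G_l)$ up to $o(1)$ in total variation. We claim that, uniformly over good $l$,
\begin{equation}\label{eq:inc}
I_l\ge\E\Psi(U)-o(1).
\end{equation}

Draw $X'$ from the law of $X$ given $G_l$, conditionally independently of everything else, and put $U'=X'\setminus V$. Then $I_l$ is the relative entropy between the laws of $(X,t_l,y_l,G_l)$ and $(X',t_l,y_l,G_l)$. Subtract from $y_l$ the contributions of $V$ and of the large clusters, leaving
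\[
y'=F_U(t_l)+z_l+f_{x-\tilde x}(t_l).
\]
The last term tends to zero in probability. The function $\mathbf C_U$ is determined by $V$. By data processing, $I_l$ is at least the relative entropy between the laws of
\[
(\mathbf C_U(t_l),F_U(t_l),y')\quad\text{and}\quad(\mathbf C_U(t_l),F_{U'}(t_l),y').
\]

Given $G_l$, the law of $U$ is a mixture of $K$-spread laws, so it is $K$-spread and Lemma~\ref{lem:clt} applies. Take any subsequence along which $\mathbf C_U(t_l)$ converges in law to some $\mathbf C$. By the lemma and convergence of characteristic functions, the two triples converge in law to
\[
(\mathbf C,g,g+z)\quad\text{and}\quad(\mathbf C,g',g+z).
\]
Here, given $\mathbf C$, the vectors $g,g'\sim\mathcal N(0,\mathbf C)$ and $z\sim\mathcal N(0,\mathbf I/2)$ are independent. The relative entropy of these limits is $\E\frac12\log\det(\mathbf I+2\mathbf C)=\lim\E\Psi(U)$. Relative entropy is lower semicontinuous under weak convergence. Hence no sequence of priors and good indices violates \eqref{eq:inc}, which proves the claim.

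Since $\Psi$ is bounded and $m=O(kL)$, \eqref{eq:chain}, \eqref{eq:inc} and Lemma~\ref{lem:rate} give $H(X|D_m)\le\Delta(m)+\delta kL+o(kL)$. Removing the conditioning adds at most $H(W)\le kL/q+o(kL)$. Finally, $\delta$ and $1/q$ can be taken arbitrarily small.
\end{IEEEproof}

\subsection{Proof of Achievability}
Small equivocation lets us remove almost all the noise from further samples. Once this is done, few of them are needed. The following lemma is proved in Appendix~\ref{app:ap}.

\begin{lem}\label{lem:ap}
Suppose that $\varphi(n)\ge n/\kappa$. For every $\gamma>0$ there is $\eta>0$ and, for large $n$, a random multiset $T$ of at most $\gamma kL$ times with the following properties. It is a union of arithmetic progressions, and each of its points is marginally uniform. For each $x\in\X$, with probability at least $1-\gamma$, every $x'\in\X$ with
\[
\sum_{t\in T}|f_x(t)-f_{x'}(t)|^2\le\eta kL
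\]
satisfies $\|x-x'\|^2\le\gamma$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:approx}]
We may assume $m_0\le\lceil\mmac\rceil$, so that $m_0=\Theta(kL)$. Fix one representative in the signal class for each value of $\tilde x$. The decoder will output one of them. In a dominated model with finitely many actions and bounded loss, the minimax risk of randomized rules is the supremum of the Bayes risks over finitely supported priors \cite{LeCam}. It therefore suffices to decode under a known prior, with bounds that are uniform in the prior.

Theorem~\ref{thm:ent} gives $H(\tilde x|D_{m_0})\le\nu_n^2kL$ for some $\nu_n\to0$. List the representatives of all values with posterior probability at least $e^{-\nu_nkL}$. The list has $e^{o(kL)}$ members. By Markov's inequality it contains the representative $x^\circ$ of $\tilde x$ w.h.p.

Take a fresh multiset $T$ of $O(kL)$ marginally uniform times, and let $\hat x$ be the least-squares fit on $T$ among the listed vectors. Write $v(x')=(f_{x'}(t)-f_x(t))_{t\in T}$. Markov's inequality gives $\|v(x^\circ)\|^2=o(kL)$ w.h.p. A Gaussian union bound gives $|\langle z,v(x')\rangle|\le o(\sqrt{kL})\|v(x')\|$ for all listed $x'$, w.h.p. Expanding $\|z-v(\hat x)\|^2\le\|z-v(x^\circ)\|^2$ then shows that
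\begin{equation}\label{eq:denoise}
\|v(\hat x)\|^2=o(kL)\quad\text{w.h.p.}
\end{equation}

In Setting A, take $T$ from Lemma~\ref{lem:ap} and let $\gamma\to0$ sufficiently slowly.

For a non-impulsive class, take $\lfloor\epsilon m_0\rfloor$ independent times. Given $\gamma>0$, there is a constant $b$ such that, for large $n$, $\E_t\min(|f_x-f_{x'}|^2,b)\ge\gamma/2$ whenever $x,x'$ lie in the class and $\|x-x'\|^2\ge\gamma$. By Hoeffding's inequality, each such $x'$ has $\|v(x')\|^2\ge\gamma|T|/4$ except with probability $e^{-\Omega(kL)}$. A union bound over the list and \eqref{eq:denoise} exclude all of them.

A random placement can be generated by drawing $k$ disjoint random sets of size $\lfloor n/k\rfloor$ and then choosing one frequency independently from each. Given the sets, the mean of $f_x$ has $L^2$ norm at most $\kappa/\sqrt{\lfloor n/k\rfloor}$. The remainder is a sum of $k$ independent centered terms of size $O(k^{-1/2})$, so its fourth moment is $O(1)$. Thus, with probability $1-O(M^{-4})$, $f_x$ is within $\kappa/\sqrt{\lfloor n/k\rfloor}$ in $L^2$ of a function with $L^4$ norm at most $M$. For fixed $M$ such vectors form a non-impulsive class. Let $M\to\infty$ slowly.
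\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
After decreasing $\epsilon$ and discarding samples, let $m=(1+\epsilon+o(1))m^*$ be the number of independent uniform times. Split them into $J$ equal folds, where $J$ is a constant with $(1-1/J)(1+\epsilon)>1+\epsilon/2$. Theorem~\ref{thm:approx} gives estimates $\hat x^h$, computed without fold $h$, whose errors $d^h=x-\hat x^h$ satisfy $\|d^h\|=o(1)$ w.h.p. Define
\[
T_\xi=\frac1m\sum_{h=1}^J\ \sum_{l\in\text{fold }h}\Bigl(\hat x^h_\xi+\bigl(y_l-f_{\hat x^h}(t_l)\bigr)\overline{u_\xi(t_l)}\Bigr).
\]
Then $T_\xi=x_\xi+Z_\xi+E_\xi$, where
\begin{equation}\label{eq:Z}
Z_\xi=\frac1m\sum_lz_l\overline{u_\xi(t_l)}\sim\mathcal{CN}(0,1/m)
\end{equation}
and $E_\xi$ is the average of the terms $f_{d^h}(t_l)\overline{u_\xi(t_l)}-d^h_\xi$.

Given $\hat x^h$, the terms in fold $h$ are independent and centered. They have variance $o(1)$ and modulus $o(\sqrt k)$. Since $m=\Theta(k\log n)$, Bernstein's inequality in each fold gives $\max_\xi|E_\xi|=o(\sqrt{\log n/m})$ w.h.p.

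Output the $\xi$ with $m|T_\xi|^2>(1+\epsilon/2)\log n$. Because $\Pr(|Z_\xi|>u)=e^{-mu^2}$, w.h.p.\ no $\xi\notin S$ is output. By the definition of $\mdet$, the $j$th weakest entry is missed only if $\sqrt m|Z_\xi|\ge\sqrt{\log j}+c\sqrt{\log n}$, for a constant $c=c(\epsilon)>0$. These events have total probability at most $n^{-c^2}\sum_{j\le k}1/j\to0$.
\end{IEEEproof}

\section{Converse on the Number of Measurements}\label{sec:conv}
Let $x$ be a random placement of values known to the decoder. The first lemma is the multiple-access argument of \cite{TBH,JKR,WWR}, in the form that we need.

\begin{lem}\label{lem:conv}
Let $\mathbf A$ be any $m\times n$ matrix, independent of $(x,z)$, with columns of norm at most $\sqrt m$. Then
\[
H(S\mid y,\mathbf A)\ge\Delta(m)-o(kL).
\]
Recovery in metric 2 or 3 requires $\Delta(m)=o(kL)$. Exact recovery requires $m\ge(1-o(1))\mmac$.
\end{lem}
\begin{IEEEproof}
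Reveal the positions of the $k-j$ strongest entries. The rest of $S$ is uniform on $\binom{n'}j\ge e^{jL}$ sets, where $n'=n-k+j$. The columns of the $j$ weak entries are sampled without replacement, so the covariance of their weighted sum has trace at most $mP_jn'/(n'-1)$. The information in $y$ about them is therefore at most $(1+o(1))m\log(1+P_j)$. Maximizing over $j$ gives the entropy bound. A support that is known up to $o(k)$ errors w.h.p.\ has conditional entropy $o(kL)$. The last claim follows from Fano's inequality for each $j$.
\end{IEEEproof}

\begin{thm}\label{thm:strong}
Use the sample times of either setting. If $m\le(1-\epsilon)m^*$ for a fixed $\epsilon\in(0,1)$, then every decoder fails in metric 1 w.h.p.
\end{thm}
\begin{IEEEproof}
Adding uniform samples can only help, so take $m=\lfloor(1-\epsilon)m^*\rfloor$. We may assume that the decoder is deterministic.

Suppose that $m^*=\mmac$, with the maximum attained at $j$. Reveal and subtract the $k-j$ strongest entries, leaving $v+z$. Each $|v_l|^2$ has mean $P_j$ and is at most $jP_j$, and $j=o(m)$. Chebyshev's inequality for the independent times and Markov's inequality for the others give $\|v\|^2=(1+o(1))mP_j$ w.h.p. Also $mP_j=\Theta(jL)$. Hence the log-likelihood ratio against $\mathcal{CN}(0,(1+P_j)\mathbf I)$ satisfies
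\[
m\log(1+P_j)+\frac{\|v+z\|^2}{1+P_j}-\|z\|^2\le(1-\epsilon/2)jL
\]
w.h.p. Under that reference law the decoder succeeds with probability at most $e^{-jL}$. Its true success probability is thus at most $e^{-\epsilon jL/2}+o(1)$.

Now suppose that $m^*=\mdet$, attained at $j$. By Hoeffding's inequality, w.h.p.\ all inner products of distinct columns are $o(m)$. Condition on such times, and define $Z_\xi$ by \eqref{eq:Z} using all samples. Moving the entry $x_\xi=|x_\xi|\chi$ to a frequency $\zeta\notin S$ increases the log-likelihood by
\begin{equation}\label{eq:swap}
2m|x_\xi|\bigl(\re(\bar\chi Z_\zeta)-\re(\bar\chi Z_\xi)-(1+o(1))|x_\xi|\bigr).
\end{equation}
These real Gaussian variables have variance $1/(2m)$ and correlations $o(1)$. Slepian's inequality gives the following two facts w.h.p.
\begin{itemize}
\item One of the $j$ weakest entries has $-\sqrt m\re(\bar\chi Z_\xi)\ge\sqrt{\log j}-o(\sqrt{\log n})$.
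\item For every unit $\chi$, some $\zeta\notin S$ has $\sqrt m\re(\bar\chi Z_\zeta)\ge(1-o(1))\sqrt{\log n}$.
\end{itemize}
For the second fact, use a finite net of phases and the bound $\max_\zeta|Z_\zeta|=O(\sqrt{\log n/m})$. Since $(\sqrt{\log n}+\sqrt{\log j})/\sqrt m\ge(1+\epsilon/2)\alpha_j$, w.h.p.\ some move makes \eqref{eq:swap} at least $c\log n$, with $c>0$ constant.

For fixed $y$, map each correctly decoded placement that admits such a move to the moved placement. This map is injective, because the decoded support identifies the move. All placements are equally likely, so the success probability is at most $n^{-c}+o(1)$.
\end{IEEEproof}

\begin{cor}
Let $\alpha_j^2=P/k$ for all $j$. In either setting, the threshold for metrics 2 and 3 is
\[
\frac{k\log(n/k)}{\log(1+P)},
\]
and no matrix of the same power does better. If $k=n^{\theta+o(1)}$, the threshold of these schemes for exact recovery is
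\[
k\log n\cdot\max\Bigl\{\frac{1-\theta}{\log(1+P)},\ \frac{(1+\sqrt\theta)^2}{P}\Bigr\}.
\]
When the first term is the larger, this too is optimal among all matrices.
\end{cor}
Indeed, the maxima defining $\mmac$ and $\mdet$ are both attained at $j=k$. Necessity here refers to random placements, and hence to any class containing them.

\begin{rem}
Setting A has no analogue for the real Walsh--Hadamard matrix, as the subspace example of \cite{HRlist} shows. Let $x$ be constant on a random subspace of size $k$. There are at least $e^{L\log_2k}$ such subspaces, while any preassigned noiseless sample has entropy at most $(1+o(1))(\log k)/k$. Identifying the subspace thus needs $(1-o(1))kL/\log2$ samples. This exceeds the real MAC bound $2kL/\log(1+P)$ once $P>3$.
\end{rem}

\section{Related Work}
The question comes from \cite{TBH}. An earlier Fano bound for spectrum-blind sampling is in \cite{GB}. For matrices with independent Gaussian entries, Ak\c{c}akaya and Tarokh \cite{AT} obtained orders of growth, and Jin, Kim and Rao \cite{JKR} proved the multiple-access formula for fixed $k$. Further sharp results are in \cite{SC}. The closest Gaussian result is that of Reeves, Xu and Zadik \cite{RXZ}, who attain the sum-rate bound for binary signals with $k=o(n)$ at sufficiently large SNR. These achievability proofs rely on independent entries. The equal-gain form of $\mdet$ is the known boundary for exact selection in the Gaussian sequence model \cite{BNST}.

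For Fourier rows, restricted isometry bounds \cite{RV,HRrip,BIK} give recovery of all sparse vectors simultaneously, with extra logarithmic factors. Sparse Fourier algorithms recover a fixed signal from $O(k\log n)$ samples in fixed dimension \cite{IK}; see also \cite{NSW}. These methods are efficient and apply to wider signal classes, but they do not identify the constant. Tulino et al.\ \cite{TCVS} studied linear sparsity with independent coefficients by the replica method. The Gaussian transition of noiseless basis pursuit was recently proved for subsampled transforms \cite{Proj}. We know of no earlier result giving the information-theoretic constant for noisy DFT samples with growing sublinear $k$.

Several of our tools are borrowed. Bounding information increments through a conditional central limit theorem follows Reeves and Pfister \cite{RP}, who used Gaussian rows. Spread sets come from \cite{GPW,ALWZ}. Appendix~\ref{app:clt} uses McLeish's product \cite{McL} and sparsification in the style of Maurey. The last decoding step is a cross-fitted form of the selector in \cite{NT}. Appendix~\ref{app:ap} combines random dilation \cite{HIKP} with interpolating polynomials of the kind used in super-resolution \cite{LL}.

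\section{Conclusion}
At bounded SNR and dynamic range, Fourier samples locate almost all of a sparse spectrum with asymptotically as few measurements as any matrix, whatever the support. Our decoders are not efficient, and we have not treated rapidly growing SNR. We also leave open whether the $o(m)$ structured samples in Setting A can be dropped, and whether a design with correlated columns can lower $\mdet$.

\appendices
\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}
The idea is that a persistent deviation from Gaussianity would let a small random part of $U$ predict a much larger part. The spread property forbids this. Constants may depend on $q$, $\delta$ and $\lambda$.

\emph{Step 1: reduction to a product.} Put $\psi_a=\re(\bar\lambda f_a)=O(k^{-1/2})$. If $\xi_a$ is the root of $a$, then
\[
\sum_{a\in U}\psi_a^2=\lambda^{\mathrm T}\mathbf C_U\lambda+\tfrac12\re\sum_{a\in U}c_a^2u_{2\xi_a}.
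\]
The spectra of all the $c_a^2$ lie in one set of size at most $4|\Pi|^2$. The roots are distinct and doubling is at most two-to-one, so each frequency in the last sum comes from at most $8|\Pi|^2$ atoms. The squared $L^2$ norm of that sum is therefore $O(|\Pi|^2/k)$, which tends to zero because $r\le\log k$.

For $\tau\in[0,1]$ let $R_\tau=\prod_{a\in U}(1+\ii\tau\psi_a)$, which is bounded. We have
\[
R_1=\exp\Bigl(\ii\sum\psi_a+\tfrac12\sum\psi_a^2+O(k^{-1/2})\Bigr).
\]
Since $\mathbf C_U$ is deterministic, it suffices to show that $\E_t|\E_UR_1-1|\to0$. Equivalently, we need $\E_U\E_t[s(R_1-1)]\to0$ uniformly over deterministic $s$ with $|s|\le1$.

Superscripts will denote omitted factors. Then
\[
R_1-1=\ii\int_0^1\sum_a\psi_aR_\tau^{(a)}\,d\tau .
\]
Each $\psi_a$ is a combination of the $u_{\pm\xi}$, for $\xi$ in its cluster, with coefficients $O(k^{-1/2})$. Let $S_U$ be the union of the clusters, and let $a(\xi)$ be the atom containing $\xi$. Fix $\tau$ and a sign, and set
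\[
h(\xi)=\E_t\bigl[sR_\tau^{(a(\xi))}u_{\pm\xi}\bigr].
\]
It remains to prove, uniformly in $s$ and $\tau$, that
\begin{equation}\label{eq:goal}
\E_U\sum_{\xi\in S_U}|h(\xi)|=o(\sqrt k).
\end{equation}
As $R_\tau^{(a)}=R_\tau+O(k^{-1/2})$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{\xi\in S_U}|h(\xi)|^2=O(1).
\end{equation}

\emph{Step 2: a small part of $U$ determines $h$.} Fix $\rho\in(0,1/2)$. Form $Y$ by keeping each atom of $U$ independently with probability $\rho$, and let
\[
Q=\prod_{a\in Y}(1+\ii\tau\psi_a/\rho),\qquad\tilde h(\xi)=\E_t\bigl[sQ^{(a(\xi))}u_{\pm\xi}\bigr].
\]
Then $|Q|=O_\rho(1)$ and $\E[\tilde h(\xi)\mid U]=h(\xi)$. Given $U$, the Efron--Stein inequality bounds $\sum_\xi\operatorname{Var}\tilde h(\xi)$ by
\begin{equation}\label{eq:es}
O_\rho(1/k)\,\E_Y\sum_{\pm}\sum_{(\xi,\zeta)}\bigl|\E_t[sQ^{(a(\xi),a(\zeta))}u_{\pm\xi\pm\zeta}]\bigr|^2,
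\end{equation}
where $\xi$ and $\zeta$ lie in different clusters.

Write $Q^{(a,a')}=Q(1+e_a)(1+e_{a'})$. Here $e_a=(1+\ii\tau\psi_a/\rho)^{-1}-1=O_\rho(k^{-1/2})$ for $a\in Y$, and $e_a=0$ otherwise. Expand this product in the inner sum of \eqref{eq:es}.
\begin{itemize}
\item The term $Q$ contributes $O_\rho(k/r)$, by \eqref{eq:reg}.
\item The term $Qe_{a(\xi)}$ contributes $O_\rho(1)$, by Bessel's inequality in $\zeta$ for each $\xi$. The term $Qe_{a(\zeta)}$ is symmetric.
\item The term $Qe_{a(\xi)}e_{a(\zeta)}$ contributes $k^2\cdot O_\rho(k^{-2})$.
\end{itemize}
Consequently
\begin{equation}\label{eq:close}
\E\sum_{\xi\in S_U}|h(\xi)-\tilde h(\xi)|^2=O_\rho(1/r)\to0 .
\end{equation}

\emph{Step 3: use of the spread property.} The list
\[
\mathcal L(Y)=\{\xi\in\Z_n:|\E_t[sQu_{\pm\xi}]|>\rho/\sqrt k\}
\]
depends only on $Y$, and has $O_\rho(k)$ elements by Parseval's identity. At most $qN|\mathcal L(Y)|$ possible atoms have a cluster that meets it. Put $\ell=\lceil3\rho k/\delta\rceil$. For a fixed set $Y$, the probability that $U$ contains $\ell$ of these atoms is at most
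\[
\binom{qN|\mathcal L(Y)|}{\ell}e^{-\delta L\ell}\le e^{-3\rho kL+o(kL)} .
\]
By \eqref{eq:count}, there are at most $e^{2\rho kL+o(kL)}$ sets $Y$ of size at most $2\rho k$, and the sampled set is one of them w.h.p. A union bound shows that, w.h.p., all but $O(\rho k)$ elements $\xi\in S_U$ have both $a(\xi)\notin Y$ and $\xi\notin\mathcal L(Y)$. For these elements, $|\tilde h(\xi)|\le\rho/\sqrt k$.

Apply Cauchy--Schwarz, using \eqref{eq:close} on these elements and \eqref{eq:bessel} on the others and on the exceptional event. The left side of \eqref{eq:goal} is then at most $(\rho+O(\sqrt\rho)+o(1))\sqrt k$, where the constant in $O(\sqrt\rho)$ does not depend on $\rho$. Letting $\rho\to0$ completes the proof.

\section{Proof of Lemma~\ref{lem:ap}}\label{app:ap}
It is enough to obtain the conclusions with $O(\gamma)$ in place of $\gamma$, for small $\gamma$. Put $w=\gamma^2/(4\kappa)$. We choose large constants $b$, $p$ and $M$ in that order, with $p\ge4$ an integer, and then a small $\eta$. Let
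\[
\nu=M^{-p/2},\quad\Lambda=\lceil bk\log M\rceil,\quad J=\Bigl\lceil\frac{16L}{p\log M}\Bigr\rceil .
\]
Draw a uniform unit $\sigma$ of $\Z_n$ and independent uniform $\tau_1,\dots,\tau_J\in\Z_n$. Set
\[
T=\{\tau_h+\sigma j:\ 1\le h\le J,\ 0\le j<\Lambda\}.
\]
Then $|T|=(16b/p+o(1))kL\le\gamma kL$ for large $p$. Put $\theta_\xi=\sigma\xi/n\in\mathbb R/\Z$, and write $|\theta|$ for the distance from $\theta$ to $\Z$.

\emph{Step 1: two likely events.} If $d\ne0$ has order $n_d$, then $\theta_d$ is uniform on the reduced fractions with denominator $n_d$. Since $\varphi(n_d)/n_d\ge1/\kappa$, we have $\Pr(|\theta_d|\le u)\le2\kappa u$. Let $S_0$ consist of those $\xi\in S$ with $|\theta_\xi-\theta_\zeta|>2w/k$ for all other $\zeta\in S$. By Markov's inequality, $|S_0|\ge(1-\gamma)k$ with probability at least $1-\gamma$.

Given $\sigma$, at most $n/k$ nonzero $d$ have $|\theta_d|\le w/k$, and each of them has order at least $k$. For such a $d$, the probability that at least half of the values $u_d(\tau_h)$ lie in one disc of radius $4\kappa\nu$ is at most
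\[
2^J\,O(\nu)^{J/2-1}\le\nu^{J/4}\le e^{-2L}.
\]
So w.h.p.\ this happens for no such $d$. Assume both events. The rest of the proof is deterministic. Let $x'$ satisfy the hypothesis, let $S'$ be its support, and put $v=x-x'$.

\emph{Step 2: filters.} With $\ell=\lceil k/p\rceil$, let $\Phi(\theta)=(\ell^{-1}\sum_{j=0}^{\ell-1}\ee(j\theta))^p$. This polynomial in $\ee(\theta)$ has degree less than $k$, and
\[
|\Phi(\theta)|\le\min\{1,(p/(k|\theta|))^p\}.
\]
For $\xi\in S_0$ define
\[
H_\xi(\theta)=\Phi(\theta-\theta_\xi)\prod_\zeta\frac{1-\ee(\ell_{\xi\zeta}(\theta-\theta_\zeta))}{1-\ee(\ell_{\xi\zeta}(\theta_\xi-\theta_\zeta))}.
\]
The product is over $\zeta\in S\cup S'$ with $w/k<|\theta_\zeta-\theta_\xi|\le M/k$, and $\ell_{\xi\zeta}=\lfloor1/(2|\theta_\zeta-\theta_\xi|)\rfloor$. The filter vanishes at these $\theta_\zeta$ and equals $1$ at $\theta_\xi$. Each denominator has modulus at least $2\cos(\pi M/k)$, and there are at most $2k$ factors. Hence $|H_\xi(\theta)|\le2|\Phi(\theta-\theta_\xi)|$ for large $k$.

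The points $\theta_\xi$, $\xi\in S_0$, are $2w/k$-separated. For every $\theta$, writing $d_\xi=k|\theta_\xi-\theta|$, we therefore have
\begin{align}
\sum_{\xi:\,w<d_\xi\le M}d_\xi^{-1}&=O_\gamma(\log M),\label{eq:s1}\\
\sum_{\xi:\,d_\xi>M}d_\xi^{-p}&=O_\gamma(M^{1-p}),\label{eq:s2}\\
\sum_\xi|\Phi(\theta-\theta_\xi)|&=O_{\gamma,p}(1).\label{eq:s3}
\end{align}
We now discard at most $\gamma k$ elements of $S_0$ three times, each time by Markov's inequality.

First, sum \eqref{eq:s1} over $\theta=\theta_\zeta$, $\zeta\in S\cup S'$. For $b=b(\gamma)$ large, every remaining $H_\xi$ has degree less than $\Lambda$.

Second, sum \eqref{eq:s2} in the same way. For $M$ large, every remaining $\xi$ satisfies
\begin{equation}\label{eq:far}
\sum_{\zeta:\,|\theta_\zeta-\theta_\xi|>M/k}|v_\zeta H_\xi(\theta_\zeta)|\le\frac{O_{\gamma,p}(M^{1-p})}{\sqrt k}\le\frac{\nu}{\sqrt k}.
\end{equation}

Third, let $G_h(\theta)=\sum_{j=0}^{\Lambda-1}f_v(\tau_h+\sigma j)\ee(-j\theta)$. By the degree bound,
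\[
Y_{\xi,h}:=\sum_\zeta v_\zeta u_\zeta(\tau_h)H_\xi(\theta_\zeta)=\int_0^1H_\xi(\theta)G_h(\theta)\,d\theta .
\]
We have $\int|\Phi|=O_p(1/k)$. Cauchy--Schwarz, \eqref{eq:s3} and Parseval's identity give
\[
\sum_{\xi,h}|Y_{\xi,h}|^2\le\frac{O_{\gamma,p}(1)}k\sum_{t\in T}|f_v(t)|^2=O_{\gamma,p,M}(\eta J).
\]
For $\eta$ small, every remaining $\xi$ has $J^{-1}\sum_h|Y_{\xi,h}|^2\le\nu^2/k$.

\emph{Step 3: matching frequencies.} At least $(1-4\gamma)k$ elements remain. For each of them, the last bound and \eqref{eq:far} show that
\begin{equation}\label{eq:near}
x_\xi u_\xi(\tau_h)-\sum_{\zeta\in S':\,|\theta_\zeta-\theta_\xi|\le w/k}x'_\zeta H_\xi(\theta_\zeta)u_\zeta(\tau_h)
\end{equation}
has root mean square at most $2\nu/\sqrt k$ over $h$. Since $2\nu<1/\kappa$, the sum is nonempty. The arcs around different $\theta_\xi$ are disjoint and $|S'|=k$. Thus, for at least $(1-8\gamma)k$ elements $\xi$, the sum has exactly one term $\zeta$.

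For such a pair, $u_{\xi-\zeta}(\tau_h)$ is within $2\kappa\nu$ of a constant in root mean square. At least half of its values then lie in a disc of radius $4\kappa\nu$, and Step 1 forces $\zeta=\xi$. Now \eqref{eq:near} gives $|x_\xi-x'_\xi|\le2\nu/\sqrt k$. Each vector has at most $8\gamma k$ other nonzero entries, so $\|x-x'\|^2\le4\nu^2+O(\gamma)=O(\gamma)$.

\begin{thebibliography}{99}\small
\bibitem{AT} M. Ak\c{c}akaya and V. Tarokh, ``Shannon-theoretic limits on noisy compressive sampling,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{TBH} P. Tune, S. R. Bhaskaran, and S. Hanly, ``Number of measurements in sparse signal recovery,'' arXiv:0904.4525, 2009.
\bibitem{GPW} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' \emph{FOCS}, 2017.
\bibitem{LeCam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986, ch.~2.
\bibitem{JKR} Y. Jin, Y.-H. Kim, and B. D. Rao, ``Support recovery of sparse signals,'' arXiv:1003.0888, 2010.
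\bibitem{WWR} W. Wang, M. J. Wainwright, and K. Ramchandran, ``Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices,'' arXiv:0806.0604, 2008.
\bibitem{HRlist} I. Haviv and O. Regev, ``The list-decoding size of Fourier-sparse Boolean functions,'' \emph{CCC}, 2015.
\bibitem{GB} M. Gastpar and Y. Bresler, ``On the necessary density for spectrum-blind nonuniform sampling subject to quantization,'' \emph{ICASSP}, 2000.
\bibitem{SC} J. Scarlett and V. Cevher, ``Limits on support recovery with probabilistic models: An information-theoretic framework,'' arXiv:1501.07440, 2015.
\bibitem{RXZ} G. Reeves, J. Xu, and I. Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' arXiv:1903.05046, 2019.
\bibitem{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, ``Variable selection with Hamming loss,'' \emph{Ann. Statist.}, 2018.
\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, 2008.
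\bibitem{HRrip} I. Haviv and O. Regev, ``The restricted isometry property of subsampled Fourier matrices,'' \emph{SODA}, 2016.
\bibitem{BIK} W. Burstein, A. Iosevich, and B. Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568, 2026.
\bibitem{IK} P. Indyk and M. Kapralov, ``Sample-optimal Fourier sampling in any constant dimension,'' \emph{FOCS}, 2014.
\bibitem{NSW} V. Nakos, Z. Song, and Z. Wang, ``(Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless,'' arXiv:1909.11123, 2019.
\bibitem{TCVS} A. Tulino, G. Caire, S. Verd\'u, and S. Shamai, ``Support recovery with sparsely sampled free random matrices,'' arXiv:1208.5269, 2012.
\bibitem{Proj} ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.
\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact,'' \emph{ISIT}, 2016.
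\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, 2021.
\bibitem{McL} D. L. McLeish, ``Dependent central limit theorems and invariance principles,'' \emph{Ann. Probab.}, 1974.
\bibitem{NT} M. Ndaoud and A. B. Tsybakov, ``Optimal variable selection and adaptive noisy compressed sensing,'' arXiv:1809.03145, 2018.
\bibitem{HIKP} H. Hassanieh, P. Indyk, D. Katabi, and E. Price, ``Nearly optimal sparse Fourier transform,'' \emph{STOC}, 2012.
\bibitem{LL} W. Li and W. Liao, ``Stable super-resolution limit and smallest singular value of restricted Fourier matrices,'' \emph{Appl. Comput. Harmon. Anal.}, 2021.
\end{thebibliography}
\end{document}
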